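# Overfitting in Deep Stochastic Networks Saturates at the Fixed Point of the Reliability Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise in the layers of a deep neural network (DNN) makes it forget its input, and He and Goldfeld turned this effect into generalization bounds. We determine how far such bounds can be improved. For $L$ noisy layers with contraction coefficient $\theta$ and $b$ trainable bits each, the worst-case generalization error from $n$ samples is, up to universal constants,
$$n^{-1/2}+\theta^L\sqrt{\min\{n,\,bL,\,N_b\}/n}.$$
Here $N_b$ is the largest $M$ such that one noisy layer can carry $M$ messages with error probability $b/M$. The formula holds for every noise channel while $\theta^L\ge 1/2$. For binary Dropout and Gaussian noise it holds at all depths, once the width $d$ exceeds a constant. The exponent of $N_b$ in $d$ is the fixed point of the reliability function of the noise. For Dropout rate $1/2$ we find $N_b=(4/3)^{d/2+o(d)}$, whereas contraction only sets in at depth $2^d$. Fully trainable sign networks with bottlenecks attain this value. The upper bound rests on a higher-order strong data processing inequality, which controls the singular values of a cascade of channels by optimal decoding error probabilities.

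## I. Introduction

Adding a noisy layer to a DNN has two opposite effects on generalization. The layer brings parameters with which to memorize the training set, and it destroys some information about the input. He and Goldfeld [1] combined the mutual information bounds of [2], [3] with the strong data processing inequality (SDPI) to capture both effects. For a loss in $[0,1]$ they obtained
$$|\mathsf{gen}|\le \frac{1}{\sqrt2\,n}\sum_{i=1}^n\sqrt{\eta\,\mathsf I(X_i;\mathbf W|Y_i)+\mathsf I(Y_i;\mathbf W)},\tag{1}$$
where $\eta$ is the product of the contraction coefficients of the layers. They evaluated (1) on finite parameter spaces and left open how the competition between the two effects is resolved in general.

Consider $L$ layers of width $d$, each with Dropout rate $\delta$ and $b$ trainable bits. Even without its label term, (1) only yields $\sqrt{(1-\delta^d)^L\,bL/n}$. This grows with depth until $L\approx\delta^{-d}$, where a whole layer is likely to be dropped and not even one bit survives. However, a late layer can help to memorize $M$ labels only if the network still distinguishes about $M$ inputs there. Keeping many inputs apart is much harder than keeping two apart. We show that this constraint determines the worst-case generalization error.

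### A. Main Contributions

We first prove a higher-order SDPI (Lemma 1). Let $\epsilon(M)$ be the least error probability with which one noisy layer carries $M$ messages. Then the $8M$-th singular value of the first $l$ layers is at most $e^{-l\epsilon(M)/16}$, whatever the weights. This gives a hierarchical generalization bound (Theorem 2), which geometrically discounts the information stored beyond depth of order $1/\epsilon(M)$.

Our main result (Theorem 3) is a matching lower bound, which gives the formula in the abstract. The effective parameter count grows linearly with depth until it reaches $N_b$, and then stays there. For Gaussian noise, saturation occurs no later than about the fourth root of the depth at which contraction begins. For binary activations and Dropout rate $\delta\ge1/2$, we compute the exponent of $N_b$ exactly (Proposition 5).

Finally, we study sign networks in which every weight is trainable (Theorem 6). With bottlenecks of width $d$, they attain the exact exponent. With constant width, they still saturate at a level exponential in $d$.

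### B. Related Works

The closest work is [1]. Layerwise contraction also appears in [4], [5], and the percolation view of Dropout is developed in [6]. These works quantify whether any information crosses the network. Maass and Orponen [7] bounded the VC dimension of noisy analog computation, using the fact that noise leaves effectively finitely many states. A layer of $d$ binary neurons with Dropout rate $1/2$ has $2^d$ states and can convey about $2^{d/2}$ messages. Both numbers are exponentially larger than $(4/3)^{d/2}$. The bounds of [8] for noisy networks grow with the number of weights. Golowich, Rakhlin and Shamir [9] obtained depth-independent bounds by low-rank approximation under norm constraints. In our setting the low rank comes from the noise.

Kang and Ulukus [10] showed that along a Markov chain every nontrivial singular value contracts at least by the maximal correlation. Lemma 1 gives a faster rate for the later singular values. Its proof borrows the isotropy and cone argument from the higher-order Cheeger inequality of Lee, Oveis Gharan and Trevisan [11]; see [12] for a singular value version. Cheeger inequalities lose a square, which would change our exponent. We avoid this loss because a code needs only one point in each cone.

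The proof of Theorem 2 uses the supersample of [13] and chains over layers in the spirit of [14]. Our constructions decode and forward, as in line networks [15], and use standard tools from fault-tolerant computation [16]–[18]. The Dropout exponent requires a coding converse below the critical rate. Barg and McGregor [19] obtained such converses for the binary symmetric channel from linear programming bounds. We follow that strategy, with the polynomial of [20] in the spectral form of [21].

### C. Paper Outline

Section II describes the model. Section III gives the upper bounds, and Section IV the matching lower bound and its specializations. Section V concludes. All proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notation

Logarithms are natural, $\mathsf h$ is the binary entropy, and $\mathsf Q$ is the Gaussian tail function. We set $\operatorname{sign}(0)=1$. The letters $c,C$ denote positive universal constants.

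Let $V$ be a channel with input set $\mathcal A$ and Dobrushin coefficient
$$\theta:=\sup_{t,t'\in\mathcal A}\|V(\cdot|t)-V(\cdot|t')\|_{\mathsf{TV}}\in(0,1).$$
Let $\epsilon(M)$ be the infimum of the average error probability over codes with $M$ messages for one use of $V$. It is nondecreasing in $M$, with $\epsilon(1)=0$ and $\epsilon(2)=(1-\theta)/2$. For an integer $b\ge1$, the *saturation level* is
$$N_b:=\max\{M:\ M\epsilon(M)\le b\}.$$

We use two of the noise models of [1] as examples.

- **Binary Dropout** $V_{\mathsf D}$. Here $\mathcal A=\{\pm1\}^d$, and each coordinate is independently set to $0$ with probability $\delta$. Thus $\theta=1-\delta^d$.
- **Gaussian noise** $V_{\mathsf G}$. Here $\mathcal A=[-1,1]^d$, and $\mathcal N(0,\sigma^2\mathbf I_d)$ is added. Since $\mathcal A$ has diameter $2\sqrt d$, we have $\theta=1-2\mathsf Q(\sqrt d/\sigma)$.

### B. Supervised Learning Problem

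A network with $L$ *stages* and parameters $\mathbf w=(\mathbf w_1,\dots,\mathbf w_{L+1})$ starts from $\widetilde T_0=X$ and computes
$$T_l=g_l(\mathbf w_l,\widetilde T_{l-1}),\qquad \widetilde T_l\sim V(\cdot|T_l)\quad(l\in[L]),\qquad \hat Y=g_{L+1}(\mathbf w_{L+1},\widetilde T_L).$$
The maps $g_l$ are arbitrary and may use independent randomness. A stage can therefore be a single layer or a block of noisy layers. The network has *$b$ bits per stage* if each $\mathbf w_l$ ranges over at most $2^b$ values.

Labels take $K$ values. The loss is $\ell(\mathbf w,x,y)=\mathbb E[\tilde\ell(\hat Y,y)|X=x]$ with $\tilde\ell\in[0,1]$. As in the contraction bounds of [1], noise is present when the risks are evaluated. An algorithm $P_{\mathbf W|D_n}$ receives $n$ i.i.d. copies $D_n=\{(X_i,Y_i)\}_{i=1}^n$ of an independent test pair $(X,Y)$, and
$$\mathsf{gen}:=\mathbb E\Big[\ell(\mathbf W,X,Y)-\frac1n\sum_{i=1}^n\ell(\mathbf W,X_i,Y_i)\Big].$$
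We write $\mathbf W_1^l=(\mathbf W_1,\dots,\mathbf W_l)$, with $\mathbf W_1^l=\mathbf W$ for $l>L$.

## III. Hierarchical Bound via Higher-Order Contraction

### A. Higher-Order Strong Data Processing Inequality

**Lemma 1 (Higher-order SDPI).** *Fix $\mathbf w$ and a finitely supported law $P_X$. Let $s_1\ge s_2\ge\cdots$ be the singular values, padded with zeros, of the operator $f\mapsto\mathbb E[f(X)|\widetilde T_l]$ on $L^2(P_X)$. For every $M\ge1$,*
$$s_{8M}^2\le\big(1-\epsilon(M)/8\big)^l.$$

The proof, in Appendix A, extracts a good code from any $8M$ orthonormal functions that nearly survive one use of $V$. Beyond depth of order $1/\epsilon(M)$, the network thus has approximate rank below $8M$, and later layers can only choose coefficients in a space of that dimension.

### B. Generalization Bound

**Theorem 2 (Hierarchical bound).** *Let $M,m\ge1$ be integers and $\rho:=\sqrt{1-\epsilon(M)/8}$. Then*
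$$|\mathsf{gen}|\le\sqrt{\frac Kn}+2\sum_{j=0}^{\lfloor L/m\rfloor}\rho^{jm}\,\theta^{L-jm}\sqrt{\frac{\mathsf I(\mathbf W_1^{(j+1)m};D_n)+3(j+1)KM}{n}}.\tag{2}$$
*Moreover, $|\mathsf{gen}|\le\sqrt{K/n}+\theta^L$.*

Theorem 2 is proven in Appendix B by chaining over the subspaces that Lemma 1 provides at depths $m,2m,\dots$. It does not require a finite parameter space. The uncontracted label term of (1) is replaced by $\sqrt{K/n}$.

**Remark 1 (Noise inside a stage).** The proof uses $\theta$ only as a bound on the Dobrushin coefficient of each kernel $\widetilde T_{l-1}\to\widetilde T_l$. Any such bound may replace it.

## IV. Matching Lower Bound and Saturation

### A. Worst-Case Generalization Error

From now on $K=2$. Let $\mathsf G$ be the supremum of $|\mathsf{gen}|$ over all losses, data distributions, algorithms, and networks with $L$ stages and $b$ bits per stage.

**Theorem 3 (Saturation).** *Set*
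$$\Phi:=\frac1{\sqrt n}+\theta^L\sqrt{\frac{\min\{n,\,bL,\,N_b\}}{n}}.$$
*For all $V,L,b,n$, we have $\mathsf G\ge c\,\Phi$. We also have $\mathsf G\le C\,\Phi$ if either $\theta^L\ge1/2$ or*
$$\epsilon(3)\ge32\log(1/\theta).\tag{3}$$

The proof is in Appendix C. The network behind the lower bound carries the identity of its input in a code with about $M$ words, and each stage looks up $b$ labels. Storing $M$ labels takes $M/b$ stages, so the accumulated error is about $M\epsilon(M)/b$. The upper bound shows that no network does better.

The next result, proven in Appendix D, shows that feedforward networks suffice for the lower bound.

**Proposition 4 (Realization).** *The channels $V_{\mathsf D}$ and $V_{\mathsf G}$ satisfy (3) once $d$ exceeds a constant depending on $\delta$ or $\sigma$. The lower bound $c\,\Phi$ is attained by networks with biases and with noise on every hidden layer, of the following forms:*

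1. *for $V_{\mathsf D}$, one layer of width $d$ per stage, with one fixed activation $\phi:\mathbb R\to\{\pm1\}$;*
2. *for $V_{\mathsf G}$, a wide $\tanh$ layer and a $\tanh$ layer of width $d$ per stage, with a sign neuron as output.*

**Remark 2 (Real-valued Dropout).** If Dropout acts on $\mathbb R^d$, the codewords $\mathbf 1,2\cdot\mathbf 1,\dots$ give $\epsilon(M)\le\delta^d$ for all $M$. Then $N_b\ge\lfloor b\delta^{-d}\rfloor$, and the count $bL$ cannot be improved before contraction begins. Early saturation occurs only when a neuron carries limited information.

### B. The Saturation Exponent

For a family of channels indexed by the width $d$, the reliability function is
$$E(R):=\limsup_{d\to\infty}-\tfrac1d\log\epsilon(\lceil e^{dR}\rceil).$$

**Proposition 5 (Fixed point).** *If $b=e^{o(d)}$, then*
$$\limsup_{d\to\infty}\tfrac1d\log N_b=R^*:=\sup\{R\ge0:\ E(R)\ge R\}.$$

1. *For $V_{\mathsf D}$ with $\delta\ge1/2$, we have $N_b=\big(\frac2{1+\delta}\big)^{d/2+o(d)}$.*
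2. *For $V_{\mathsf G}$, we have $\frac12\log\frac{2}{1+e^{-1/(2\sigma^2)}}\le R^*\le\frac1{8\sigma^2}$.*

See Appendix E for the proof. The ratio of the two Gaussian bounds tends to $1$ as $\sigma\to\infty$. For comparison, the Gaussian contraction depth $1/(1-\theta)$ has exponent $1/(2\sigma^2)\ge4R^*$.

**Example 1 (Dropout rate $1/2$).** The table gives the sample size that guarantees a small constant generalization error, up to factors $e^{o(d)}$.

| Depth | From (1), ignoring the label term | Exact |
|---|---|---|
| $L\le(4/3)^{d/2}$ | $L$ | $L$ |
| $(4/3)^{d/2}\le L\le2^d$ | $L$ | $(4/3)^{d/2}\approx1.155^d$ |
| $L\ge d^2\,2^d$ | $1$ | $1$ |

### C. Case Study: Fully Trainable Sign Networks

The parameter sets in Proposition 4 are tailored to the construction. We now consider fully connected sign networks with inputs in $\{\pm1\}^d$, one output neuron, and Dropout rate $\delta$ on every hidden layer.

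- The **plain network** has $L$ hidden layers of width $d$. Its weights and biases range over all integers in $[-d,d]$.
- The **bottleneck network** has $Lp$ hidden layers, where $p=d^a$ for a sufficiently large fixed integer $a$. Every $p$-th layer has width $d$, and the others have width $p$. Its weights and biases range over all integers in $[-p,p]$.

Let $\eta=\prod_l(1-\delta^{d_l})$ be the contraction product of [1], taken over the hidden widths $d_l$. Set
$$\Psi(N):=n^{-1/2}+\eta\sqrt{\min\{n,N\}/n}.$$

**Theorem 6 (Sign networks).** *Fix $\delta\in[1/2,1)$ and let $\Lambda:=(2/(1+\delta))^{d/2}$. For large $d$, uniformly in $L$ and $n$, both networks satisfy*
$$|\mathsf{gen}|\le C\,\Psi\big(\min\{d^{O(1)}L,\ \Lambda^{1+o(1)}\}\big).$$
*Under the 0–1 loss, there are data distributions and algorithms for which*

1. *the bottleneck network has $\mathsf{gen}\ge c\,\Psi(\min\{L,\Lambda\})$;*
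2. *the plain network has $\mathsf{gen}\ge c_\delta\,\Psi(\min\{L,e^{c_\delta d}\})$, where $c_\delta>0$ depends only on $\delta$.*

Appendix F gives the proof. The bottleneck network decodes a random linear code between bottlenecks, and the plain network runs the local decoder of an expander code.

## V. Concluding Remarks

The worst-case generalization error of a stochastic DNN is governed by two depths. At depth $N_b/b$, additional parameters stop contributing to overfitting. At depth $1/(1-\theta)$, which can be exponentially larger, the output forgets the input. Ordinary contraction coefficients detect only the second depth.

Our lower bounds concern the worst algorithm and do not describe gradient descent. We have not determined the exact saturation exponent of plain sign networks, which depends on how well single threshold layers can decode. A closed form for $R^*$ under Gaussian noise or small Dropout rates is also not obtained here. Proposition 5 reduces it to a question about the reliability function.

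## Appendix

### A. Proof of Lemma 1

Let $k=8M$, and let $T\sim\mu$ and $\widetilde T$ be the input and output of $V$. For a square-integrable $F:\mathcal A\to\mathbb R^k$, put $G(\widetilde T)=\mathbb E[F(T)|\widetilde T]$. We claim that
$$\det\mathbb E[GG^\intercal]\le(1-\epsilon(M)/8)^k\det\mathbb E[FF^\intercal].\tag{4}$$
By Jensen's inequality, $\mathbb E[GG^\intercal]\preceq\mathbb E[FF^\intercal]$, which settles the singular case. Otherwise, a linear change of coordinates lets us assume $\mathbb E[FF^\intercal]=\mathbf I_k$.

Let $\kappa=\frac1k\mathbb E\|F(T)-G(\widetilde T)\|^2$, and define the probability measure $\nu(dt)=\frac1k\|F(t)\|^2\mu(dt)$. Where $F(t)\neq0$, set
$$e(t)=\frac{F(t)}{\|F(t)\|},\qquad r(t)=\frac{\int\|F(t)-G(\tilde t)\|^2\,V(d\tilde t|t)}{\|F(t)\|^2}.$$
Since $\int r\,d\nu\le\kappa$, the set $\{r\le2\kappa\}$ has $\nu$-measure at least $1/2$. For every unit vector $v$ we have $\int\langle e,v\rangle^2d\nu=1/k$, so
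$$\nu\{\langle e,v\rangle>1/2\}\le4/k=1/(2M).$$
Any $M-1$ such sets have total measure below $1/2$. We can therefore greedily choose $t_1,\dots,t_M$ with $r(t_i)\le2\kappa$ and $\langle e(t_i),e(t_j)\rangle\le1/2$ for $i\ne j$.

Use these points as codewords, and decode to $i$ when $G(\widetilde T)$ makes an angle smaller than $\pi/6$ with $e(t_i)$. These cones are disjoint. Message $i$ is decoded correctly if $\|G(\widetilde T)-F(t_i)\|<\|F(t_i)\|/2$. By Markov's inequality, its error probability is at most $4r(t_i)\le8\kappa$. Hence $\epsilon(M)\le8\kappa$, and
$$\operatorname{tr}\mathbb E[GG^\intercal]=k(1-\kappa)\le k(1-\epsilon(M)/8).$$
The AM–GM inequality gives (4).

If $\dim L^2(P_X)<k$, the lemma is trivial. Otherwise, let $F(X)$ list the top $k$ orthonormal singular functions. By the Markov property, $\mathbb E[F(X)|\widetilde T_l]$ is obtained by conditioning successively on $T_1,\widetilde T_1,\dots,T_l,\widetilde T_l$. No step increases the determinant of the second moment matrix, and (4) applies to $l$ of the steps. Therefore
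$$s_k^{2k}\le s_1^2\cdots s_k^2\le(1-\epsilon(M)/8)^{kl}.\qquad\blacksquare$$

### B. Proof of Theorem 2

*Symmetrization.* Draw $2n$ i.i.d. examples $Z=(Z_{i,s})_{i\in[n],\,s=\pm1}$ and independent uniform signs $\zeta_1,\dots,\zeta_n$. Train on $D_n=(Z_{i,\zeta_i})_i$. Define $\xi,v\in\mathbb R^{2n}$ by $\xi_{i,s}=s\zeta_i$ and $v_{i,s}=\ell(\mathbf W,Z_{i,s})$. Then
$$\mathsf{gen}=-\tfrac1n\mathbb E\langle\xi,v\rangle.$$

For fixed $z\in\mathbb R^{2n}$, we have $\mathbb E\langle\xi,z\rangle^2\le2\|z\|^2$ and $\mathbb Ee^{\langle\xi,z\rangle}\le e^{\|z\|^2}$. If $\Pi$ is a fixed orthogonal projection of rank at most $r$ and $g$ is a standard Gaussian vector, it follows that
$$\mathbb Ee^{\|\Pi\xi\|^2/8}=\mathbb Ee^{\langle\xi,\Pi g\rangle/2}\le\mathbb Ee^{\|\Pi g\|^2/4}\le2^{r/2}.$$
Now let $\Pi$ depend on $(Z,\mathbf W_1^l)$. The Donsker–Varadhan inequality, applied conditionally on $Z$, gives
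$$\mathbb E\|\Pi\xi\|^2\le8\,\mathsf I(\mathbf W_1^l;\zeta|Z)+4r\log2\le8\,\mathsf I(\mathbf W_1^l;D_n)+3r.\tag{5}$$
The last step uses $\mathsf I(\mathbf W_1^l;\zeta|Z)\le \mathsf I(\mathbf W_1^l;\zeta,Z)=\mathsf I(\mathbf W_1^l;D_n)$.

*Approximating subspaces.* Fix $Z$ and $\mathbf W$. Let $S_0\subseteq\mathbb R^{2n}$ be spanned by the indicators of the label classes. For $0\le l\le L$ and a label $y$, put
$$h_y(t)=\mathbb E[\tilde\ell(\hat Y,y)|\widetilde T_l=t].$$
Each later stage multiplies oscillations by at most $\theta$. Hence $h_y$ is uniformly within $\theta^{L-l}/2$ of a constant.

Let $\mu_y$ be the empirical law of the features in $Z$ that have label $y$, and let $A$ be the operator of Lemma 1 for $P_X=\mu_y$. Then $\ell(\mathbf W,\cdot,y)=A^*h_y$, and $A^*$ preserves constants. By Lemma 1, this function is within $\rho^l\theta^{L-l}/2$ in $L^2(\mu_y)$ of the span of the constants and the top $8M-1$ singular functions. For $l=0$, the constants alone suffice.

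Let $U_l\subseteq\mathbb R^{2n}$ be spanned by these singular functions over all $y$, each extended by zero outside its class. With $J=\lfloor L/m\rfloor$, define
$$S_j=S_{j-1}+U_{jm}\quad(1\le j\le J),\qquad S_{J+1}=S_J+\operatorname{span}(v).$$
For $1\le j\le J+1$, the space $S_j$ depends only on $(Z,\mathbf W_1^{jm})$ and has dimension at most $8jKM$. Summing squared errors over the classes gives
$$\operatorname{dist}(v,S_j)\le\sqrt{n/2}\;\rho^{jm}\theta^{L-jm},\qquad0\le j\le J.\tag{6}$$

*Chaining.* Let $\Pi_j$ be the projection onto $S_j$. The vector $(\Pi_{j+1}-\Pi_j)v$ lies in $S_{j+1}$ and has norm at most $\operatorname{dist}(v,S_j)$. Thus
$$|\langle\xi,v\rangle|\le|\langle\Pi_0\xi,v\rangle|+\sum_{j=0}^J\|\Pi_{j+1}\xi\|\operatorname{dist}(v,S_j).$$
Since $\mathbf 1\in S_0$ and $\langle\xi,\mathbf 1\rangle=0$, we may replace $v$ by $v-\frac12\mathbf 1$ in the first term. As $\Pi_0$ depends only on $Z$, that term has expectation at most $\sqrt{2K}\sqrt{n/2}$. Applying (5) and (6) to the other terms proves (2). The second claim follows from
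$$|\langle\xi,v-\Pi_0v\rangle|\le\sqrt{2n}\,\operatorname{dist}(v,S_0)\le n\theta^L.\qquad\blacksquare$$

### C. Proof of Theorem 3

*Upper bound.* The second claim of Theorem 2 accounts for the entry $n$ in the minimum. Taking $M=1$ and $m=L+1$ in (2) accounts for $bL$.

For the last entry, take $M=N_b+1\ge3$ and write $\epsilon=\epsilon(M)>b/M$. Let $m=\lceil32/\epsilon\rceil\le33M/b$. Then
$$\mathsf I(\mathbf W_1^{(j+1)m};D_n)\le(j+1)mb\le33(j+1)M.$$
We have $\rho\le e^{-\epsilon/16}$, and under (3) also $\theta\ge e^{-\epsilon/32}$. Either hypothesis therefore gives $\rho^{jm}\theta^{L-jm}\le2e^{-j}\theta^L$. By (2),
$$|\mathsf{gen}|\le\sqrt{2/n}+4\theta^L\sqrt{39M/n}\,\sum_{j\ge0}e^{-j}\sqrt{j+1},$$
as required.

*Lower bound.* We use the following standard reduction.

**Lemma 7.** *Let $\hat Y\in\{\pm1\}$, let $x_1,\dots,x_N$ be distinct inputs with $N\le n$, and fix $\alpha\in\mathbb R$ and $\beta>0$. Suppose that for each $u\in\{\pm1\}^N$, some parameter $\mathbf w(u)$ satisfies*
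$$u_j\big(\mathbb E[\hat Y|X=x_j]-\alpha\big)\ge\beta\quad\text{for all }j.$$
*Then some distribution and algorithm have $\mathsf{gen}\ge\frac\beta4\sqrt{N/n}$ under the 0–1 loss.*

*Proof.* Let $X$ be uniform on the inputs and $Y$ an independent uniform sign. The population risk is always $1/2$. Put $H_j=\sum_{i:X_i=x_j}Y_i$, and output $\mathbf w(u)$ with $u_j=\operatorname{sign}H_j$. Since $\mathbb EH_j=0$,
$$\mathsf{gen}=\frac1{2n}\sum_j\mathbb E\Big[H_j\big(\mathbb E[\hat Y|X=x_j,\mathbf W]-\alpha\big)\Big]\ge\frac{\beta N}{2n}\mathbb E|H_1|.$$
We have $\mathbb EH_1^2=n/N\ge1$ and $\mathbb EH_1^4\le4(n/N)^2$. Hölder's inequality gives $\mathbb E|H_1|\ge\frac12\sqrt{n/N}$. $\square$

A network that outputs a trainable constant satisfies the lemma with $N=\beta=1$, so $\mathsf G\ge1/(4\sqrt n)$. For the other term of $\Phi$, let
$$N=\min\big\{n,\ bL,\ \max\{1,\lfloor N_b/12\rfloor\}\big\}\ge\tfrac1{24}\min\{n,bL,N_b\},$$
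and let $J=\lceil N/b\rceil\le L$.

The network keeps a state in $[N]\cup\{+,-\}$, which initially equals the input $x_j=j$. Stage $l\le J$ reads or decodes the state. If the state is an index $j\in((l-1)b,lb]$, the stage replaces it by the sign $u_j$. It then encodes the result. This takes $b$ bits per stage.

Stages $l<J$ encode with the following code. If $J\ge2$, then $2\le N\le N_b/12$. Take a code with $N_b$ words and average error at most $3b/(2N_b)$. At least $N_b/2\ge N+2$ of its words have error at most $3b/N_b$, and we assign these to the states. After the update in stage $J$, the state equals $u_j$ except with probability
$$3b(J-1)/N_b\le3N/N_b\le1/4.$$

Stage $J$ treats any remaining index as $+$. Stages $J,\dots,L$ forward the sign with a two-word code whose two error probabilities sum to $1-\theta'$. We choose $\theta'$ so close to $\theta$ that $\theta'^L\ge\theta^L/2$. The output is the last decoded sign. If stage $J$ sends $z$, then $\mathbb E\hat Y=\alpha+\theta'^{L-J+1}z$ for a constant $\alpha$. Lemma 7 thus applies with $\beta=\theta^L/4$. $\blacksquare$

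### D. Proof of Proposition 4

Among three points of $\{\pm1\}^d$, two are within Hamming distance $2d/3$. Among three points of $[-1,1]^d$, two are within Euclidean distance $\sqrt{3d}$. Hence, respectively,
$$\epsilon(3)\ge\tfrac13\delta^{2d/3},\qquad\epsilon(3)\ge\tfrac23\mathsf Q\big(\sqrt{3d}/(2\sigma)\big).$$
Both are exponentially larger than $1-\theta$, which gives (3). It remains to implement the maps of Appendix C. In both cases the two-word code is $\pm\mathbf 1$, decoded by the sign of the coordinate sum.

*Dropout.* Enumerate the functions $F$ from finite subsets of $\mathbb Z$ to $\{\pm1\}$. Choose integers $c_F$ so that the sets $\operatorname{dom}F+c_F$ are disjoint. Put $\phi(z+c_F)=F(z)$, and $\phi=1$ elsewhere. The map $t\mapsto\sum_i3^it_i$ is injective on $\{0,\pm1\}^d$. One neuron can therefore compute any Boolean function of the previous noisy layer, or of the input $j$.

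*Gaussian noise.* Let $g$ be one of the stage maps. As $(u,j)$ varies, its argument has finitely many laws. Let $\mu$ be their average. Networks with one hidden $\tanh$ layer approximate every Borel function in $\mu$-probability [22, Thm. 2.4]. Apply this to $\operatorname{artanh}((1-\gamma)g)$ with small $\gamma>0$.

Replace each hidden neuron by $r$ copies and divide its outgoing weights by $r$. The noise of the hidden layer averages out as $r\to\infty$, so two layers approximate $g$ in probability. The map $t\mapsto V_{\mathsf G}(\cdot|t)$ is uniformly continuous in total variation. Replacing the stages from last to first therefore changes the law of $\hat Y$ arbitrarily little, and Lemma 7 applies with $\beta=\theta^L/5$. $\blacksquare$

### E. Proof of Proposition 5

We have $N_b\ge M$ exactly when $M\epsilon(M)\le b$. For $M=\lceil e^{dR}\rceil$, this holds for infinitely many $d$ if $E(R)>R$, and fails for all large $d$ if $E(R)<R$. Since $E$ is nonincreasing, the first claim follows.

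Uniformly random codewords in $\{\pm1\}^d$ and the Bhattacharyya bound give $\epsilon(M)\le M(\frac{1+z}2)^d$, where $z=\delta$ for $V_{\mathsf D}$ and $z=e^{-1/(2\sigma^2)}$ for $V_{\mathsf G}$. This proves both lower bounds.

**Gaussian converse.** In a code with average error $\epsilon$, Markov's inequality gives a word with error at most $3\epsilon$ whose decoding region has $\mathcal N(0,\sigma^2\mathbf I_d)$-measure at most $2/M$. By the Neyman–Pearson lemma,
$$3\epsilon\ge\mathsf Q\big(\sqrt d/\sigma-\mathsf Q^{-1}(2/M)\big).$$
Thus $E(R)\le\frac12(1/\sigma-\sqrt{2R})_+^2$, and $R^*\le1/(8\sigma^2)$.

**Dropout converse.** Put
$$R_0=\log\frac2{1+\delta},\qquad\omega=\frac\delta{1+\delta},\qquad r=\frac{1-\sqrt\delta}{1+\sqrt\delta},\qquad\tau=\frac{r^2}{1+r^2}.$$
Direct computation gives
$$\frac{(1-r)^2}{2(1+r^2)}=\omega,\qquad\frac{(1+r)^2}{1+r^2}=e^{R_0},\qquad2\sqrt{\tau(1-\tau)}=1-2\omega.$$
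Consider a code with $M$ words, Hamming distances $d_{ij}$, and average error $\epsilon$. Let $A_{ij}=\delta^{d_{ij}/2}$ for $i\ne j$ and $A_{ii}=0$. Set $U=\operatorname{tr}A^2=\sum_{i\ne j}\delta^{d_{ij}}$.

*Step 1: The error is large if $U$ is large.* The Dropout mask splits the messages into classes with equal outputs, of sizes $m_1,m_2,\dots$. At most one message per class is decoded correctly, so $M\epsilon\ge\mathbb E\sum_s(m_s-1)$.

Two distinct messages share a class with probability $A_{ij}^2$. Three binary words fail to agree in exactly $(d_{ij}+d_{jk}+d_{ki})/2$ coordinates, so three distinct messages share a class with probability $A_{ij}A_{jk}A_{ki}$. Hence
$$\mathbb E\sum_sm_s(m_s-1)=U,\qquad\mathbb E\sum_sm_s(m_s-1)(m_s-2)=\operatorname{tr}A^3\le U^{3/2}.$$
By Cauchy–Schwarz, $U^2\le M\epsilon\cdot\mathbb E\sum_sm_s^2(m_s-1)\le M\epsilon\,(U^{3/2}+2U)$. Therefore
$$M\epsilon\ge U/(\sqrt U+2).\tag{7}$$

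*Step 2: Krawtchouk polynomials.* Let $q_s(j)$ be $\binom ds^{-1/2}$ times the coefficient of $z^s$ in $(1-z)^j(1+z)^{d-j}$. These functions are orthonormal under $\mathrm{Bin}(d,1/2)$ and satisfy
$$(d-2j)q_s=a_sq_{s+1}+a_{s-1}q_{s-1},\qquad a_s=\sqrt{(s+1)(d-s)}.$$
Call $f$ *positive* if it is a nonnegative combination of the $q_s$. Equivalently, the corresponding radial function on the cube has nonnegative Fourier coefficients. Products of positive functions are positive, and every positive $f$ satisfies Delsarte's inequality
$$\sum_{i,j}f(d_{ij})\ge M^2\langle f,1\rangle.\tag{8}$$

On the circle $|z|=r$, we have $|1-z|^2+|1+z|^2=2(1+r^2)$, and the first summand is at least an $\omega$ fraction of the total. For $j\le\omega d$, the product $|1-z|^{2j}|1+z|^{2(d-j)}$ is therefore largest at $z=r$. Cauchy's estimate gives
$$q_s(j)^2\le\frac{\delta^j(1+r)^{2d}}{\binom dsr^{2s}}=\frac{\delta^je^{dR_0}}{\Pr[\mathrm{Bin}(d,\tau)=s]},\qquad j\le\omega d.\tag{9}$$

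*Step 3: $U$ is large.* Fix $\tau'\in(\tau,1/2)$, and let $I$ be the set of integers in $[\tau'd,\tau'd+\sqrt d]$. Restrict the tridiagonal matrix of the recurrence to $I$. Let $\lambda$ be its largest eigenvalue, with nonnegative unit eigenvector $(c_s)$. Testing with a constant vector shows that
$$\lambda\ge\big(2\sqrt{\tau'(1-\tau')}-o(1)\big)d.$$

Put $\psi=\sum_{s\in I}c_sq_s$. Then $(d-2j-\lambda)\psi$ is a nonnegative combination of the two $q_s$ with $s$ just outside $I$. Consequently
$$f(j):=(d-2j-\lambda+1)\,\psi(j)^2$$
is positive, and $\langle f,1\rangle=1$. For large $d$, we have $f(j)\le0$ whenever $j>\omega d$. For all $j$, we have $f(j)\le(d+1)\sum_{s\in I}q_s(j)^2$. In (8), use $q_s(0)^2=\binom ds$ on the diagonal and (9) off it. This yields
$$M^2\le Me^{d\mathsf h(\tau')+o(d)}+Ue^{d(R_0+\mathsf D(\tau'\|\tau))+o(d)},$$
where $\mathsf D$ is the binary KL divergence.

Let $M=\lceil e^{dR}\rceil$ with $R>\max\{R_0/2,\mathsf h(\tau)\}$. Choosing $\tau'$ close to $\tau$ gives $U\ge e^{\Omega(d)}$ for every code. By (7), $M\epsilon(M)>b$ for large $d$.

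*Step 4: $\mathsf h(\tau)\le R_0/2$ when $\delta\ge1/2$.* Let $x=\frac{1-\delta}{1+\delta}\in(0,1/3]$. Then $R_0=\log(1+x)$ is concave in $x$, and $\tau=(1-\sqrt{1-x^2})/2$. Writing $x=1/\cosh y$, we find $\frac{d}{dx}\mathsf h(\tau)=y/\sinh y$, which increases with $x$. Thus $\mathsf h(\tau)-R_0/2$ is convex in $x$. It vanishes at $x=0$. At $x=1/3$ it is negative, because $\tau<0.03$ and $\mathsf h(0.03)<0.14<\frac12\log\frac43$. $\blacksquare$

### F. Proof of Theorem 6

Both networks have $L$ stages with $V=V_{\mathsf D}$ and $b=d^{O(1)}$. By Remark 1, we may use $\theta=\eta^{1/L}$. For large $d$ we have $\log(1/\theta)\le3\delta^d$, so (3) holds by Appendix D. The upper bound follows from Appendix C and Proposition 5.

For the lower bounds, the output bias alone gives the term $n^{-1/2}$. The other term uses two devices.

**Forwarding a sign.** Suppose that, for every $u$ and on each input $x_j$, a fixed layer equals $u_j\mathbf 1$ before Dropout with probability at least $3/4$. Set all later weights to $1$ and all later biases to $0$. Let $\beta_0\ge\eta$ be the probability that no layer from this one on is entirely dropped.

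The output is $-1$ with probability $0$ if the layer equals $\mathbf 1$, and with probability $\beta_0$ if it equals $-\mathbf 1$. In all cases this probability is at most $\beta_0$. Lemma 7 thus applies with $\alpha=1-\beta_0$ and $\beta=\beta_0/2$. It remains to produce such a layer.

**Simulating a circuit.** Represent each gate of a layered circuit of NAND and copy gates by $r$ identical neurons, and let $\bar r=\lfloor r(1-\delta)\rfloor$. Call a gate *typical* if between $\frac23\bar r$ and $\frac43\bar r$ of its copies survive. This event depends only on the gate's own mask and has probability $1-e^{-\Omega(r)}$. If $\Sigma_1,\Sigma_2$ are the sums of the surviving copies of typical gates, then $\operatorname{sign}\Sigma_1$ computes a copy, and $\operatorname{sign}(\bar r-\Sigma_1-\Sigma_2)$ computes NAND.

**1) Bottleneck network.** Let $k=\lfloor\log_2\Lambda\rfloor$, and draw a uniform $k\times d$ generator matrix over $\mathbb F_2$. The probability that some nonzero message vanishes on all surviving coordinates is at most $2^k(\frac{1+\delta}2)^d\le1/\Lambda$. Fix a matrix that meets this bound. Gaussian elimination then decodes each message with error probability at most $1/\Lambda$.

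Let $N=\min\{n,L,\lfloor\Lambda/8\rfloor\}$. Assign codewords to the states $[N]\cup\{+,-\}$, and let $x_j$ be the codeword of $j$. Stage $j\le N$ decodes, replaces the state $j$ by $u_j$, and encodes. Stage $N$ instead writes $\mathbf 1$ if the updated state is $+$, and $-\mathbf 1$ otherwise.

Each stage is a circuit of size $d^{O(1)}$ in the $2d$ bits $\operatorname{sign}(\pm t_i)$, where $t$ is its input. For large enough $a$, it can be laid out in exactly $p$ levels with at most $p/d^2$ gates each. Use $r=d^2$ copies of every gate before the last level. All these gates are typical except with probability $p^2e^{-\Omega(d^2)}\le1/\Lambda$. The total failure probability is at most $2N/\Lambda\le1/4$, as required.

**2) Plain network.** Let $\gamma=1/30$, and fix a large constant $\Delta$. The Gilbert–Varshamov bound gives a binary linear code $\mathcal C_0$ of length $\Delta$, rate at least $3/4$, and distance at least $\gamma\Delta$. For all large even $m$, there is a $\Delta$-regular graph on $m$ vertices whose nontrivial eigenvalues have modulus at most $2\sqrt{\Delta-1}+1\le\gamma\Delta/8$ [23].

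The codewords are the binary edge labelings whose restriction to each vertex, called its *view*, lies in $\mathcal C_0$. There are at least $2^{m\Delta/4}$ of them. For a vertex set $B$, let $n_B(v)$ be the fraction of neighbors of $v$ that lie in $B$. The eigenvalue bound gives
$$\sum_v\big(n_B(v)-|B|/m\big)^2\le(\gamma/8)^2|B|.$$
This has two consequences.

- (a) If $|B|\le\gamma m/4$, then at most $|B|/4$ vertices have $n_B(v)\ge\gamma/2$.
- (b) Distinct codewords have different views on at least $7\gamma m/8$ vertices. Indeed, the set $B$ of such vertices has $n_B\ge\gamma$ on $B$.

Give each vertex a constant number of neurons in every layer, so that $m=\Theta_\delta(d)$. Assign codewords to states as before, and let the first layer distribute the views of the input. Round $j$ uses a constant number of layers and has four steps.

1. Each vertex copies from its neighbors their bits for the shared edges, and decodes to the nearest word of $\mathcal C_0$.
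2. It tests whether the result is its view of codeword $j$.
3. A threshold gate, repeated at every vertex, tests whether at least $(1-\gamma/2)m$ of these tests succeeded.
4. If so, each vertex switches to its view of the codeword of $u_j$.

Choose the constant $r$ so that a vertex has an atypical gate in a given round with probability at most $\gamma/16$. These events are independent across vertices. Except with probability $e^{-\Omega(m)}$, they occur at no more than $\gamma m/8$ vertices.

Call a vertex *bad* after a round if it holds a wrong view or had an atypical gate. Suppose that at most $\gamma m/4$ vertices are bad before round $j$. By (a), all but $\gamma m/16+\gamma m/8<\gamma m/4$ vertices decode correctly and have only typical gates. The number of successful tests is then at least $(1-\gamma/4)m$ if the state is $j$. By (b), it is at most $(1-5\gamma/8)m$ otherwise.

Given the test bits, the sum of their surviving copies is a sum of $rm$ independent bounded terms. By Hoeffding's inequality, thresholding this sum performs step 3 correctly except with probability $e^{-\Omega(m)}$. Hence at most $\gamma m/4$ vertices are bad after the round.

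After $N$ rounds, one more round tests for the state $+$ and writes the result of step 3 to all $d$ neurons. For small enough $c_\delta$ and $1\le N\le\min\{n,c_\delta L,e^{c_\delta d}\}$, the rounds fit in the network and fail with total probability at most $1/4$. If $c_\delta L<1$, the claim already follows from the term $n^{-1/2}$. $\blacksquare$
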